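\documentclass{article}

\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Unifying Hamiltonian Monte Carlo and Gibbs Sampling:\\ Nearly Independent Draws from One Trajectory in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that exact Hamiltonian Monte Carlo (HMC) with the monomial Gamma kinetic function $\sum_j|p_j|^{1/a}$ becomes a block Gibbs sampler as $a\to\infty$. During a time of order $T$, the coordinates with $|p_j|>T$ stay fixed, and the others equidistribute according to their joint conditional law. For long times, a single deterministic trajectory therefore samples the whole target. This holds in every dimension $d$, for every $C^2$ potential whose gradient is integrable under the target, with no assumption of convexity or of ergodicity. For potentials with bounded Hessian we also bound the one-step autocorrelation of all square-integrable observables at once by $C\kappa(\log(2d)/a)^{1/4}$. Here $\kappa$ is at most the condition number for strongly log-concave targets, and it is finite for a large class of multimodal targets. Decorrelation of monomial Gamma HMC was previously known in one dimension, through an equivalence with slice sampling. We show that this equivalence fails for $d\ge2$, and that no rotation-invariant kinetic function gives vanishing autocorrelations for $d\geq3$. The price of independence is a mean trajectory length that is exponential in $a$.
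\end{abstract}

\section{Introduction}

Hamiltonian Monte Carlo (HMC) \cite{duane,neal2011} samples from a density $\pi\propto e^{-U}$ by drawing a momentum and following Hamiltonian dynamics. It needs only the gradient of $U$. The Gibbs sampler \cite{geman} redraws a block of coordinates from its conditional law. This requires global knowledge of $\pi$, and when the block contains all coordinates it is exact independent sampling. The kinetic function of HMC is a free choice, and it is natural to ask how close to this ideal a good choice can come.

Zhang et al.\ \cite{zhang} gave an answer on the real line. They introduced the monomial Gamma (MG) kinetic function $|p|^{1/a}$, identified the resulting sampler (MG-HMC) with a generalized slice sampler \cite{neal2003}, and showed under regularity conditions that the one-step autocorrelation of the slice sampler vanishes as $a\to\infty$. Their theorem is univariate, although their algorithm and experiments are not. On the line, a trajectory fills a connected component of its energy level. In higher dimensions the corresponding property is ergodicity on the energy surface, which fails for product targets and is not generic among smooth Hamiltonians \cite{markus}. For the same reason, later spectral gap bounds for slice samplers \cite{nrs} do not transfer to HMC.

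Ergodicity is also the missing step for related deterministic samplers. Logarithmic thermostats \cite{campisi} and logarithmic kinetic functions \cite{versteeg,robnik} produce correct time averages provided that it is assumed. The dynamical Gibbs sampler of \cite{neklyudov} is a non-Hamiltonian flow that takes the normalized conditionals as input; its ergodicity is established there in two dimensions and conjectured in general. Livingstone et al.\ \cite{lfr} study how the kinetic function affects the stability and tail behavior of discretized HMC. The strongest mixing results for exact HMC concern Gaussian momentum and random integration times \cite{bourabee,luwang,eberle,monmarche,mitra}. For log-concave or nearly log-concave targets they give accelerated convergence, with a contraction factor per iteration that is a fixed constant.

In this paper we prove that MG-HMC decorrelates in every dimension, and that the sampler it approaches is a \emph{Gibbs} sampler. Theorem~\ref{th:gibbs} describes the limit on all time scales, along individual trajectories, for essentially arbitrary smooth targets. Theorem~\ref{th:gap} is a non-asymptotic version. It shows that the spectral gap tends to one, also for multimodal targets, and that $a$ of order $\log d$ suffices for well-conditioned targets. To our knowledge, no family of kinetic functions chosen independently of the target was previously known to have either property for general multivariate targets. The results concern the exact dynamics, and we quantify the trajectory length that they require.

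The proofs borrow three ideas. In adiabatic molecular dynamics \cite{rosso}, a coordinate that is made artificially heavy moves in the free energy of the others; there the fast coordinates are assumed to equilibrate, whereas here their equilibration has to be proved. The Knothe--Rosenblatt map \cite{rosenblatt,knothe} treats one coordinate at a time, and it arises from optimal transport with very unequal weights \cite{cgs}. Finally, test functions of the form $p\cdot\nabla h$, where $h$ solves an elliptic equation, are standard in hypocoercivity \cite{dms}. Our main new device is to let the elliptic operator depend on the momentum, and to show that the resulting errors are controlled by derivatives in $\log|p_j|$, which average out under the MG distribution.

\section{Hamiltonian dynamics with monomial Gamma kinetics}
\label{sec:dynamics}

Throughout, $\pi\propto e^{-U}$ is a probability density on $\R^d$ with $U\in C^2(\R^d)$. We write $\partial_j=\partial/\partial x_j$, $U_j=\partial_jU$ and $U_{jk}=\partial_j\partial_kU$. Norms and inner products without subscript are those of $L^2(\pi)$, in which $\partial_j$ has the formal adjoint $\partial_j^*=-\partial_j+U_j$.

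For $a\ge1$ we use the kinetic function of \cite{zhang}, with unit mass:
\[
K(p)=\sum_{j=1}^dK_j\,,\qquad K_j=|p_j|^{1/a}\,,\qquad \theta_j\triangleq K_j/a\,.
\]
A different mass only changes the unit of time. Under the joint law $\mu\propto e^{-U(x)-K(p)}$, the position $x$, the signs of the $p_j$ and the variables $K_j\sim\mathrm{Gamma}(a,1)$ are independent. We use $\E$ and $\Prob$ for integration over $p$. Hamilton's equations and the associated derivative along trajectories are
\begin{equation}\label{eq:ham}
\dot x_j=v_j\triangleq\frac{\theta_j}{p_j}\,,\qquad \dot p_j=-U_j(x)\,,\qquad\qquad \cL=\sum_j\big(v_j\partial_j-U_j\partial_{p_j}\big)\,.
\end{equation}
The Gamma density and Stirling's lower bound for $\Gamma(a)$ give
\begin{equation}\label{eq:facts}
\E(\theta_j-1)^2=\frac1a\,,\qquad \text{the density of }\log|p_j|\text{ is at most }\frac1{\sqrt{2\pi a}}\,,\qquad \E|v_j|=\frac1{\Gamma(a+1)}\,.
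\end{equation}
Thus, for large $a$, the velocity $v_j$ is close to $1/p_j$, and the $d$ speeds have very different orders of magnitude.

The velocity is singular on the hyperplanes $\{p_j=0\}$, so the existence of the dynamics needs a proof. This and all later proofs are in the Appendix.

\begin{lemma}\label{lem:flow}
Equations \eqref{eq:ham} define, for $\mu$-almost every initial point, a flow $\Phi_\tau(x,p)=(x(\tau),p(\tau))$, $\tau\in\R$. Its trajectories are continuous and meet the hyperplanes at isolated times, and it preserves $\mu$. If $g$ is continuous on $\R^{2d}$, is $C^1$ off the hyperplanes, and $\cL g\in L^1(\mu)$, then
\begin{equation}\label{eq:chain}
g\circ\Phi_\tau-g=\int_0^\tau(\cL g)\circ\Phi_s\,ds\qquad\mu\text{-almost everywhere.}
\end{equation}
\end{lemma}

The maps $g\mapsto g\circ\Phi_\tau$ form a strongly continuous unitary group on $L^2(\mu)$. We denote its skew-adjoint generator by $\cL$ as well. A function satisfying \eqref{eq:chain} with $g,\cL g\in L^2(\mu)$ lies in its domain.

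\section{Formulating HMC as a Gibbs Sampler}

\subsection{Revisiting HMC and Gibbs Sampling}

Fix a probability density $\omega$ on $(0,\infty)$ and a time scale $T>0$. One iteration of MG-HMC draws $p\sim e^{-K}$ and $s\sim\omega$, and moves from $x$ to $x(Ts)$. The average of an observable $f$ along one trajectory, and the transition operator, are
\[
\bar f_T(x,p)=\int_0^\infty f(x(Ts))\,\omega(s)\,ds\,,\qquad P_{a,T}f(x)=\E\,\bar f_T(x,p)\,.
\]
If $\omega$ is uniform on $(0,1)$, then $\bar f_T$ is the usual time average over $[0,T]$. Negating $p$ reverses the flow, so $P_{a,T}$ is reversible with respect to $\pi$. For \emph{exponential integration times}, $\omega(s)=e^{-s}$, the spectral theorem gives
\begin{equation}\label{eq:resolvent}
\ip{f}{P_{a,T}f}=\ip{f}{(1-T^2\cL^2)^{-1}f}_{L^2(\mu)}\ge0\,.
\end{equation}
In this case we define the \emph{maximal autocorrelation}
\[
\rho(a,T)\triangleq\sup\Big\{\ip{f}{P_{a,T}f}:\ \int f\,d\pi=0,\ \|f\|=1\Big\}\,.
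\]
It is the norm of $P_{a,T}$ on centered functions, and $1-\rho(a,T)$ is the spectral gap.

For $F\subset\{1,\dots,d\}$, let $E_Ff$ be the conditional expectation of $f$ under $\pi$ given $x_F=(x_j)_{j\in F}$. This is the Gibbs update that freezes $x_F$ and redraws all other coordinates jointly. The \emph{random block Gibbs sampler}, which puts each coordinate in the redrawn block independently with probability $q$, is
\[
\cG_q=\sum_Fq^{\,d-|F|}(1-q)^{|F|}\,E_F\,.
\]
In particular, $\cG_1$ draws an independent sample from $\pi$.

\subsection{Two Obstructions in Higher Dimensions}

The MG slice sampler of \cite{zhang} draws an energy level $H$ and then a point from the density proportional to $(H-U(x))^{a-1}$ on $\{U<H\}$. The first part of the next statement shows that it is a different chain from MG-HMC when $d\ge2$. The second part shows that heavy-tailed momenta alone do not explain decorrelation.

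\begin{proposition}\label{prop:obstruction}
Let $\pi$ be the standard Gaussian on $\R^d$, and use exponential integration times with any mean $T$.
\begin{enumerate}
\item[(i)] If $d\ge2$, the one-step autocorrelation of $x_1^2-x_2^2$ is zero for every MG slice sampler, and is at least $1/(2a+1)$ for MG-HMC.
\item[(ii)] If $d\ge3$, HMC with any rotation-invariant momentum density, for which the dynamics define a measure-preserving flow, has maximal autocorrelation at least $(d-2)/(2d-2)$.
\end{enumerate}
\end{proposition}

\subsection{The Gibbs Limit}

We first describe the mechanism informally. By \eqref{eq:facts}, one coordinate is much faster than all the others. It sees a univariate problem, and spends its time according to its conditional law. The second fastest coordinate feels the force averaged over that law, which is the gradient of a marginal potential. It therefore also sees a univariate problem, and so on. Coordinate $j$ needs a time of order $|p_j|$ to move, so at time $T$ this hierarchy has reached all coordinates outside the \emph{frozen set}
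\[
F(p)\triangleq\{j:\ |p_j|>T\}\,,
\]
where $p$ is the initial momentum. The picture is not accurate along the whole trajectory: whenever a coordinate turns around, its speed becomes infinite and the ordering breaks down. Its conclusion is nevertheless correct.

\begin{theorem}\label{th:gibbs}
Suppose that $\int|\nabla U|\,d\pi<\infty$. For every density $\omega$, every $1\le r<\infty$ and every $f\in L^r(\pi)$,
\[
\lim_{a\to\infty}\ \sup_{T>0}\ \big\|\bar f_T-E_{F(p)}f\big\|_{L^r(\mu)}=0\,.
\]
\end{theorem}

Averaging over the momentum identifies the limiting Markov chain, and locates the time at which independence sets in.

\begin{corollary}\label{cor:gibbs}
Under the same assumptions, with $q(a,T)\triangleq\Prob(|p_1|\le T)$,
\[
\lim_{a\to\infty}\ \sup_{T>0}\ \big\|P_{a,T}f-\cG_{q(a,T)}f\big\|_{L^r(\pi)}=0\,.
\]
If $(\log T_a-a\log a)/\sqrt a\to\zeta\in[-\infty,\infty]$, then $q(a,T_a)$ tends to the standard normal distribution function at $\zeta$. One iteration of $P_{a,T_a}$ converges to $\pi$ in total variation, from every absolutely continuous initial law, if and only if
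\begin{equation}\label{eq:threshold}
\frac{\log T_a-a\log a}{\sqrt a}\to+\infty\,.
\end{equation}
\end{corollary}

Neither the kinetic function nor condition \eqref{eq:threshold} depends on the target. Under \eqref{eq:threshold} the frozen set is empty with probability tending to one, and Theorem~\ref{th:gibbs} gives
\[
\frac1{T_a}\int_0^{T_a}f(x(\tau))\,d\tau\longrightarrow\int f\,d\pi\qquad\text{in }L^r(\mu)\,,
\]
without any momentum resampling. This is the conclusion usually drawn from the ergodic hypothesis. It holds here even for product targets, whose dynamics have $d$ conserved energies for every $a$.

\section{Theoretical analysis}
\label{sec:theory}

Theorem~\ref{th:gibbs} treats one observable at a time, in a fixed dimension. We now give a bound that is uniform over observables and explicit in $d$. In this section the integration times are exponential and
\begin{equation}\label{eq:hess}
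-MI\preceq\nabla^2U(x)\preceq MI\qquad\text{for all }x\,.
\end{equation}

\textbf{A condition number} ~ For a positive diagonal matrix $A$, let $L_A=\sum_jA_j\partial_j^*\partial_j$. Let $\Lambda\in(0,\infty]$ be the least constant such that
\begin{equation}\label{eq:Lambda}
\|A\nabla h\|^2\le\Lambda\,\|L_Ah\|^2\qquad\text{for all such }A\text{ and all }h\in C_c^\infty(\R^d)\,,
\end{equation}
and put $\kappa\triangleq\max(1,M\Lambda)$. For $A=I$, \eqref{eq:Lambda} is a standard form of the Poincar\'e inequality $\mathrm{Var}_\pi(h)\le\Lambda\|\nabla h\|^2$ \cite{bgl}. Uniformity over diagonal weights is analogous to the boundedness of scaled pseudoinverses of a matrix \cite{stewart}.

\begin{proposition}\label{prop:Lambda}
Assume \eqref{eq:hess}.
\begin{enumerate}
\item[(i)] The conditional laws $\pi(\cdot\,|\,x_F)$, including $\pi$ itself, have Poincar\'e constants at most $\Lambda$. Conversely, if their Poincar\'e constants are bounded uniformly in $F$ and $x_F$, then $\Lambda<\infty$.
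\item[(ii)] If $\nabla^2U\succeq mI$ with $m>0$, then $\Lambda\le1/m$.
\item[(iii)] If the law of each coordinate given all the others has Poincar\'e constant at most $1/c$, and the off-diagonal part of $\nabla^2U$ is $\succeq(m-c)I$ with $m>0$, then $\Lambda\le1/m$.
\end{enumerate}
\end{proposition}

The hypothesis in (iii) is a weak-interaction condition of the type used in \cite{helffer,otto}.

\textbf{One-step autocorrelation of MG-HMC} ~ At every time scale, MG-HMC decorrelates at least as well as a block Gibbs sampler, up to a uniform error.

\begin{theorem}\label{th:gap}
There is a universal constant $C$ with the following property. Assume \eqref{eq:hess} and $\Lambda<\infty$. For all $d\geq1$, $a\ge1$, $T>0$ and $f\in L^2(\pi)$, with $q'=q(a,T/\sqrt{a\Lambda})$,
\begin{equation}\label{eq:compare}
\ip{f}{P_{a,T}f}^{1/2}\le\ip{f}{\cG_{q'}f}^{1/2}+C\kappa^{1/2}\Big(\frac{\log(2d)}a\Big)^{1/8}\|f\|\,.
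\end{equation}
Moreover, if $T\ge T_*\triangleq\sqrt{a\Lambda}\;a^a\exp\big(\sqrt{2a\log(ad)}\,\big)$, then
\begin{equation}\label{eq:gap}
\rho(a,T)\le C\kappa\Big(\frac{\log(2d)}a\Big)^{1/4}.
\end{equation}
\end{theorem}

By \eqref{eq:facts}, $q'$ differs from $q(a,T)$ by at most $|\log(a\Lambda)|/\sqrt a$. By Proposition~\ref{prop:obstruction}(i), the decay in \eqref{eq:gap} cannot be faster than $1/a$. We do not know the optimal exponent.

\textbf{Effective sample size} ~ Write $\rho=\rho(a,T)$. The lag-$n$ autocorrelation of any observable lies in $[0,\rho^n]$. Hence $N$ stationary iterations have effective sample size
\[
N\,\frac{1-\rho}{1+\rho}\le\mathrm{ESS}\le N\,,
\]
and each iteration multiplies the $\chi^2$ divergence from $\pi$ by at most $\rho^2$. In \cite{zhang}, the limit $\mathrm{ESS}\to N$ was obtained for univariate targets by assuming uniform ergodicity and monotone autocorrelations. Theorem~\ref{th:gap} gives it for MG-HMC in any dimension, uniformly over $L^2(\pi)$, without these two assumptions.

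\textbf{Case studies} ~ For Bayesian logistic regression with design matrix $X$ and prior $\mathcal N(0,\sigma^2I)$, Proposition~\ref{prop:Lambda}(ii) gives $\kappa\le1+\sigma^2\|X\|_{\rm op}^2/4$.

Next, suppose that $U$ satisfies \eqref{eq:hess} and is the sum of a strongly convex function and a bounded function. Every conditional potential has the same form, with the same constants. The Bakry--\'Emery criterion and the stability of the Poincar\'e inequality under bounded perturbations \cite{bgl}, together with Proposition~\ref{prop:Lambda}(i), give $\Lambda<\infty$. So the spectral gap tends to one, whatever the number and depth of the modes. This covers every finite mixture of Gaussians with a common covariance. Indeed, its potential is a positive definite quadratic form plus a Lipschitz function $W$ with bounded Hessian. Convolving $W$ with a wide Gaussian changes it by a bounded amount and makes its Hessian as small as we like.

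In the last example $\Lambda$ may depend on $d$. It need not do so for multimodal targets. Let $U(x)=\sum_jW(x_j)+\frac12x^\top Jx$, where $W$ is a fixed univariate double well that has bounded second derivative and is a bounded perturbation of a strongly convex function. If the symmetric matrix $J$ has zero diagonal and small enough operator norm, depending only on $W$, then Proposition~\ref{prop:Lambda}(iii) bounds $\kappa$ independently of $d$.

\section{Implications for MG sampling in practice}

\textbf{The price of independence} ~ The size of $T$ is not informative by itself, because the velocities are small. A more useful measure of effort is the length of a trajectory. By \eqref{eq:facts}, its mean $\ell^1$ length in stationarity is exactly $dT/\Gamma(a+1)$ for exponential integration times. Condition \eqref{eq:threshold} eventually forces $T\geq a^a$, and then this length is at least $d\,e^{a-1}/\sqrt a$. At $T=T_*$ it is at most
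\[
d\sqrt\Lambda\,\exp\big(a+\sqrt{2a\log(ad)}\,\big)\,.
\]
So the tradeoff between mixing and effort observed in \cite{zhang} is present before any discretization. On the other hand, $a=(C\kappa/\epsilon)^4\log(2d)$ gives $\rho\le\epsilon$. For fixed $\kappa$ and $\epsilon$, the corresponding length is polynomial in $d$, in units of $\sqrt\Lambda$. We make no claim about the number of steps that a numerical integrator would need.

\textbf{Smooth kinetic functions} ~ The singularity of $K$ is not the cause of the Gibbs limit. Apart from Lemma~\ref{lem:flow}, the proof of Theorem~\ref{th:gibbs} uses only that the momenta are independent, that $p_jv_j\to1$ in $L^2$, and that the density of $\log|p_j|$ tends to zero uniformly. These properties also hold for the Student kinetic function $\frac{1+\nu}2\sum_j\log(1+p_j^2)$ as $\nu\to0$. Its velocity is smooth and bounded, so its flow is classical. Theorem~\ref{th:gibbs} therefore holds for this family too, with the same proof.

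\section{Conclusion}

In more than one dimension, monomial Gamma HMC is no longer a slice sampler, but it still decorrelates. Its momentum distribution separates the speeds of the coordinates, and the dynamics then perform a block Gibbs update using gradients alone. This gives correct time averages in the limit without ergodicity, and a spectral gap that tends to one. It remains open to find the optimal exponent in \eqref{eq:gap}, to decide whether the factor $\kappa$ is needed for log-concave targets, and to analyze an integrator that exploits the separation of speeds.

\appendix

\section{Construction of the dynamics: proof of Lemma~\ref{lem:flow}}

Let $\Omega$ be the open set on which $K_i+K_j>0$ for all $i\ne j$ and $K_i+U_i^2>0$ for all $i$. It has full measure. We construct a local flow on $\Omega$, and then show that almost no trajectory leaves $\Omega$ in finite time.

\textbf{Local flow} ~ Off the hyperplanes, the vector field is $C^1$ and preserves both $H=U+K$ and Lebesgue measure. Consider a point of $\Omega$ on a hyperplane, say $p_1=0$, and write $x=(x_1,x')$, $p=(p_1,p')$. Near this point, $U_1$ and the entries of $p'$ do not vanish. Thus $p_1$ is strictly monotone along any solution, and $H$ is conserved across $p_1=0$ by continuity.

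We use the classical isoenergetic reduction \cite{arnold}. Solve $U(x)=H-K(p)$ locally for $x_1=X(p_1,H,x',p')$. The function $X$ and its derivatives up to order two in $(H,x',p')$ are jointly continuous. With $p_1$ as independent variable, \eqref{eq:ham} becomes
\[
\frac{dx'}{dp_1}=\nabla_{p'}X\,,\qquad\frac{dp'}{dp_1}=-\nabla_{x'}X\,,\qquad\frac{dH}{dp_1}=0\,,\qquad\frac{d\tau}{dp_1}=-\frac1{U_1}\,.
\]
This system has unique solutions that depend continuously on the data, and it preserves $dH\,dx'dp'$. Since $dx\,dp=|U_1|^{-1}dp_1\,dH\,dx'dp'$, Lebesgue measure is the product of $d\tau$ and a measure on trajectories. We obtain a continuous local flow on $\Omega$ that preserves $\mu$ and crosses the hyperplanes at isolated times.

\textbf{Completeness} ~ We use a flux argument in the spirit of \cite{aizenman}. Let $\tau_\infty$ be the forward lifetime. Since $\Phi_\tau$ is injective and measure preserving on its domain, every $B\ge0$ satisfies
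\begin{equation}\label{eq:flux}
\int\!\!\int_0^{\min(T,\tau_\infty)}B\circ\Phi_\tau\,d\tau\,d\mu\le T\int B\,d\mu\,.
\end{equation}
Taking $B=|v|$ shows that $x(\tau)$, and hence $p(\tau)$, is almost surely bounded on $[0,\min(T,\tau_\infty))$. Now let
\[
\Psi=\sum_i\log(K_i+U_i^2)+\sum_{i<j}\log(K_i+K_j)\,.
\]
We have $\cL K_i=-U_iv_i$ and $\cL U_i^2=2U_i\,v\cdot\nabla U_i$. By the arithmetic--geometric mean inequality, on each bounded set $|\cL\Psi|$ is at most a constant times $|v|\prod_iK_i^{-1/2}$. This function is locally integrable, because $|v_l|\,|dp_l|=dK_l$ and $|dp_i|=aK_i^{a-1}dK_i$.

Apply \eqref{eq:flux} to $|\cL\Psi|$ restricted to balls of integer radius. It follows that $\Psi$ is almost surely bounded along the trajectory on $[0,\min(T,\tau_\infty))$. The trajectory then stays in a compact subset of $\Omega$, so $\tau_\infty>T$. Negative times follow by negating $p$. Finally, \eqref{eq:chain} is the fundamental theorem of calculus, applied between consecutive crossing times. \qed

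\section{Proof of Proposition~\ref{prop:obstruction}}

The operator $(1-T^2\cL^2)^{-1}$ dominates the orthogonal projection onto the flow-invariant functions. By \eqref{eq:resolvent}, the autocorrelation of $f$ is therefore at least $\mathrm{Var}(\mu[f\,|\,I])/\mathrm{Var}(f)$, where $\mu[\,\cdot\,|\,I]$ is the conditional expectation given any conserved quantity $I$.

(i) The slice sampler draws from a density that is symmetric in $x_1$ and $x_2$, which gives the first claim. For MG-HMC, each $H_j=x_j^2/2+K_j$ is conserved. Its two terms are independent Gamma variables with shapes $1/2$ and $a$, so $\mu[x_j^2\,|\,H_1,H_2]=2H_j/(2a+1)$ for $j=1,2$. These two variables are independent, and each has variance $2/(2a+1)$. Since $\mathrm{Var}(x_j^2)=2$, the second claim follows.

(ii) The angular momentum $x\wedge p$ is conserved, and hence so is the plane spanned by $x$ and $p$. This plane is uniformly distributed, and given the plane, $x/|x|$ is uniform on its unit circle. The observable $f=x_1^2/|x|^2$ has law $\mathrm{Beta}(\frac12,\frac{d-1}2)$, with variance $2(d-1)/(d^2(d+2))$. Its conditional mean is half the squared length of the projection of the first basis vector on the plane. That squared length has law $\mathrm{Beta}(1,\frac{d-2}2)$, so the conditional mean has variance $(d-2)/(d^2(d+2))$. \qed

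\section{The Gibbs limit: proofs of Theorem~\ref{th:gibbs} and Corollary~\ref{cor:gibbs}}

We approximate $f$ by $\cL g+b$, where $g$ is small compared with $T$ and $b$ is almost conserved up to time $T$. No trajectory has to be followed through its turning points.

Both $f\mapsto\bar f_T$ and $f\mapsto E_{F(p)}f$ are contractions from $L^r(\pi)$ to $L^r(\mu)$, for $1\leq r\leq\infty$. By approximation with bounded functions, it suffices to treat $r=1$. By approximation in $L^1(0,\infty)$, we may assume that $\omega\in C_c^1(0,\infty)$. Fix $f\in L^1(\pi)$ and $\epsilon>0$.

\subsection{A triangular decomposition}

\begin{lemma}\label{lem:onestep}
Let $i\notin S$, put $S'=S\cup\{i\}$, and let $u\in L^1(\pi)$ satisfy $E_Su=0$. There is $\phi\in C_c^\infty(\R^{S'})$, regarded as a function of $x_{S'}$, such that $\|E_{S'}(u-\partial_i^*\phi)\|_{L^1(\pi)}\le\epsilon$.
\end{lemma}

\begin{proof}
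The assumption on $\nabla U$ says that the density $\pi$ is in $W^{1,1}(\R^d)$. Hence the marginal density $\varrho$ of $x_{S'}$ is in $W^{1,1}$, and $E_{S'}\partial_i^*\phi=-\partial_i(\varrho\phi)/\varrho$. Also $\varrho$ is locally bounded away from zero, since $\pi$ is continuous and positive.

Let $B(x_{S'})$ be bounded, with $\int B\,\partial_i(\varrho\phi)\,dx_{S'}=0$ for all $\phi$. By the Hahn--Banach theorem, it suffices to show that $B$ depends only on $x_S$, since then $\int BE_{S'}u\,d\pi=0$. Take $\phi=\xi(x_i)\beta(x_S)$, with $\xi$ in a countable dense family. For almost every $x_S$, the function $\varrho(x_S,\cdot)$ is absolutely continuous and positive, and $\int B\,\partial_i(\varrho\xi)\,dx_i=0$ for all these $\xi$. By approximation in $W^{1,1}(\R)$, the same holds for every compactly supported absolutely continuous $\xi$. Choosing $\xi=\gamma/\varrho$ with $\gamma\in C_c^\infty(\R)$ shows that $B(x_S,\cdot)$ is constant.
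\end{proof}

Fix $F$. A \emph{word} $\alpha=(i_1,\dots,i_k)$ is a sequence of distinct indices outside $F$. We write $i(\alpha)=i_k$ for its last letter, and $\alpha\preceq\sigma$ if $\alpha$ is a nonempty initial segment of the word $\sigma$. Start from $f_\emptyset=f-E_Ff$. Given $f_\alpha$ with $E_{F\cup\alpha}f_\alpha=0$, and a word $\alpha'=(\alpha,i)$, let $\phi_{F,\alpha'}$ be the function supplied by Lemma~\ref{lem:onestep} for $u=f_\alpha$ and $S=F\cup\alpha$. Then put
\[
f_{\alpha'}=(1-E_{F\cup\alpha'})(f_\alpha-\partial_i^*\phi_{F,\alpha'})\,.
\]
If $\sigma$ lists all of $F^c$, then $f_\sigma=0$. Summing the errors along $\sigma$ gives
\begin{equation}\label{eq:tree}
\Big\|f-E_Ff-\sum_{\alpha\preceq\sigma}\partial_{i(\alpha)}^*\phi_{F,\alpha}\Big\|_{L^1(\pi)}\le d\epsilon\,.
\end{equation}
The function $\phi_{F,\alpha}$ depends only on $x_{F\cup\alpha}$, and it is shared by all orderings $\sigma$ that begin with $\alpha$. We also choose $b_F\in C_c^\infty(\R^F)$, a constant if $F=\emptyset$, with $\|b_F-E_Ff\|_{L^1(\pi)}\le\epsilon$. These finitely many functions do not depend on $a$ or $T$.

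\subsection{Selecting the ordering with the momentum}

Let $\sigma(p)$ list the indices outside $F(p)$ by decreasing $|p_j|$. We smooth the choice of $F(p)$ and $\sigma(p)$ with weights of Plackett--Luce type \cite{plackett}:
\[
\chi_F=\prod_{j\in F}\frac{p_j^2}{p_j^2+T^2}\prod_{j\notin F}\frac{T^2}{p_j^2+T^2}\,,\qquad
w_{F,\alpha}=\chi_F\prod_{n=1}^k\frac{p_{i_n}^2}{\sum_{j\notin F\cup\{i_1,\dots,i_{n-1}\}}p_j^2}\,.
\]
Call a function of $(p,T)$ \emph{negligible} if it is bounded and tends to zero in probability as $a\to\infty$, uniformly in $T$.

\begin{lemma}\label{lem:weights}
For a nonempty word $\alpha$, write $w=w_{F,\alpha}$ and $i=i(\alpha)$. The following functions are negligible:
\begin{enumerate}
\item[(i)] $\chi_F-\mathbf 1\{F=F(p)\}$ and $w-\mathbf 1\{F=F(p),\ \alpha\preceq\sigma(p)\}$;
\item[(ii)] $T\nabla_p\chi_F$, and $\chi_FT/p_l$ for $l\in F$;
\item[(iii)] $wp_i/T$, $\ p_i\nabla_pw$, and $wp_i/p_l$ for $l\in F\cup\alpha$ with $l\ne i$.
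\end{enumerate}
\end{lemma}

\begin{proof}
Each factor has the form $s=y^2/R^2$, where $R^2$ is the sum of the squares of a subfamily of $(T,p_1,\dots,p_d)$ that contains $y$. If $y'$ is another member of this subfamily, direct computation gives
\begin{equation}\label{eq:share}
s\,|y'/y|\le\sqrt{s(1-s)}\,,\qquad R\,|\nabla_ps|\le2\sqrt{s(1-s)}\,.
\end{equation}
By \eqref{eq:facts}, the probability that the ratio of two given members of $(T,|p_1|,\dots,|p_d|)$ lies in $[1/a,a]$ is $O(a^{-1/2}\log a)$, uniformly in $T$. So $s$ differs negligibly from the indicator that $y$ has the largest modulus in its subfamily. This proves (i), and shows that the right sides in \eqref{eq:share} are negligible. Every factor of $\chi_F$ has $R\ge T$, so (ii) follows from \eqref{eq:share}.

For (iii), recall that all factors lie in $[0,1]$. By \eqref{eq:share}, the product of $p_i/T$ with the factor $T^2/(p_i^2+T^2)$ is negligible. If $l\in F$, write $p_i/p_l=(p_i/T)(T/p_l)$ and use the factors of $\chi_F$ with indices $i$ and $l$. If $l=i_n$, use the $n$-th factor of the last product, whose subfamily contains $p_i$. Finally, consider a term of $p_i\nabla_pw$. If the subfamily of the differentiated factor contains $p_i$, then $R\ge|p_i|$ and \eqref{eq:share} applies. Otherwise it is a factor of $\chi_F$ with index $j\ne i$. Then $R\ge T$, and the remaining ratio $p_i/T$ is absorbed by the factor with index $i$.
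\end{proof}

\subsection{Completing the proofs}

\begin{proof}[Proof of Theorem~\ref{th:gibbs}]
Define
\[
g=-\sum_F\sum_{\alpha\ne\emptyset}w_{F,\alpha}\,p_{i(\alpha)}\,\phi_{F,\alpha}(x)\,,\qquad b=\sum_F\chi_F\,b_F(x)\,.
\]
Each $w_{F,\alpha}$ is bounded, and smooth where $p_{i(\alpha)}\ne0$, so $g$ extends continuously to $\R^{2d}$. For a single term of $g$ or $b$, \eqref{eq:ham} gives
\begin{align*}
\cL(-wp_i\phi)&=w\,\partial_i^*\phi+w(1-\theta_i)\,\partial_i\phi-\sum_{l\in F\cup\alpha,\ l\ne i}\theta_l\,\frac{wp_i}{p_l}\,\partial_l\phi+\phi\,\nabla U\cdot p_i\nabla_pw\,,\\
T\cL(\chi_Fb_F)&=\sum_{l\in F}\theta_l\,\frac{\chi_FT}{p_l}\,\partial_lb_F-b_F\,\nabla U\cdot T\nabla_p\chi_F\,.
\end{align*}
Every term is a function of $p$ times a fixed function in $L^1(\pi)$, and $x$ and $p$ are independent under $\mu$. Let $o(1)$ denote a term that tends to zero in $L^1(\mu)$, uniformly in $T$. Lemma~\ref{lem:weights} and $\E(\theta_l-1)^2=1/a$ yield
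\[
\cL g=\sum_{\alpha\preceq\sigma(p)}\partial^*_{i(\alpha)}\phi_{F(p),\alpha}+o(1)\,,\qquad b=b_{F(p)}+o(1)\,,\qquad g/T=o(1)\,,\qquad T\cL b=o(1)\,.
\]
With \eqref{eq:tree}, and with all norms taken in $L^1(\mu)$, we obtain
\[
\|f-\cL g-b\|_1\le(d+1)\epsilon+o(1)\,,\qquad\|b-E_{F(p)}f\|_1\le\epsilon+o(1)\,.
\]
Averaging along trajectories is a contraction of $L^1(\mu)$. By \eqref{eq:chain} and an integration by parts in $s$,
\[
\Big\|\int(\cL g)\circ\Phi_{Ts}\,\omega(s)\,ds\Big\|_1\le\frac{\|g\|_1}T\int|\omega'|\,,\qquad
\Big\|\int b\circ\Phi_{Ts}\,\omega(s)\,ds-b\Big\|_1\le T\|\cL b\|_1\int s\,\omega(s)\,ds\,.
\]
Both bounds tend to zero. Hence $\|\bar f_T-E_{F(p)}f\|_1\le(d+2)\epsilon+o(1)$, and $\epsilon$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gibbs}]
We have $\E E_{F(p)}=\cG_{q(a,T)}$, so the first claim follows from Jensen's inequality. The variable $(\log|p_1|-a\log a)/\sqrt a=\sqrt a\log\theta_1$ is asymptotically standard normal. This gives the second claim, and shows that \eqref{eq:threshold} is equivalent to $q(a,T_a)\to1$.

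By reversibility, one iteration sends the law $f\pi$ to $(P_{a,T}f)\pi$. If $q(a,T_a)\to1$, the first claim with $r=1$ gives convergence in total variation. Otherwise $q(a,T_a)\to q_0<1$ along a subsequence. For a bounded nonconstant density $f$ we have $\ip{f-1}{\cG_{q_0}(f-1)}\ge(1-q_0)^d\|f-1\|^2>0$. So the limit $\cG_{q_0}f$ along this subsequence is not $1$.
\end{proof}

\section{The condition number: proof of Proposition~\ref{prop:Lambda}}
\label{app:Lambda}

\textbf{Preliminaries} ~ Assume \eqref{eq:hess}. Let $\mathcal W^n$ be the space of functions whose derivatives up to order $n$ are in $L^2(\pi)$. Truncation and mollification show that $C_c^\infty$ is dense in it. For $w,z\in\mathcal W^1$,
\begin{gather}
\|U_kw\|^2\le4\|\partial_kw\|^2+2M\|w\|^2\,,\label{eq:force}\\
\ip{\partial_j^*w}{\partial_k^*z}=\ip{\partial_kw}{\partial_jz}+\ip{U_{jk}w}{z}\,.\label{eq:commute}
\end{gather}
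It suffices to check both on $C_c^\infty$. The first follows from $\|U_kw\|^2=\int\partial_k(U_kw^2)\,d\pi\le M\|w\|^2+2\|U_kw\|\|\partial_kw\|$. The second follows from $\partial_k\partial_j^*=\partial_j^*\partial_k+U_{jk}$.

For $h\in\mathcal W^2$ we write
\[
\phi=A\nabla h\,,\qquad u_j=\partial_j^*\phi_j\,,\qquad h_{jk}=\partial_j\partial_kh\,,
\]
so that $L_Ah=\sum_ju_j$. For real numbers $c_j$, and $c\phi=(c_j\phi_j)_j$, \eqref{eq:commute} gives the Bochner identity
\begin{equation}\label{eq:bochner}
\Big\|\sum_jc_ju_j\Big\|^2=\sum_{j,k}c_jc_kA_jA_k\|h_{jk}\|^2+\ip{c\phi}{\nabla^2U\,c\phi}\,.
\end{equation}
For a positive, locally Lipschitz density on $\R^d$, the operator $\sum_j\partial_j^*\partial_j$ is essentially self-adjoint on $C_c^\infty$ \cite{wielens}. By rescaling the coordinates, so is $L_A$. By \eqref{eq:force} and \eqref{eq:bochner}, its graph norm is equivalent to the norm of $\mathcal W^2$. Thus $L_A$ is self-adjoint and nonnegative with domain $\mathcal W^2$, and \eqref{eq:Lambda} extends to this domain.

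\textbf{Proof of (i)} ~ Let $\Lambda<\infty$ and $S=F^c$. In \eqref{eq:Lambda}, take $A_j=1$ on $S$, let $A_j\to0$ on $F$, and use $h=w(x_S)\beta(x_F)$. Since $\beta$ is arbitrary, each conditional law satisfies $\ip{w}{L_Sw}\le\Lambda\|L_Sw\|^2$ for $w\in C_c^\infty(\R^S)$. Here $L_S=\sum_{j\in S}\partial_j^*\partial_j$, and the norms are those of the conditional law. By essential self-adjointness, $L_S$ has no spectrum in $(0,1/\Lambda)$. Its kernel consists of the constants, so the Poincar\'e inequality holds with constant $\Lambda$.

Conversely, let $C_P$ bound all conditional Poincar\'e constants. For a nonempty set $S$, let $k\in S$ minimize $A_k$, and put $u_S=\sum_{j\in S}u_j$ and $e=\sum_{j\in S}A_j\|\partial_jh\|^2$. Since $E_{S^c}u_S=0$,
\[
e=\ip{u_S}{h-E_{S^c}h}\le\|u_S\|\sqrt{C_P\,e/A_k}\,.
\]
As $\|\phi_k\|^2\le A_ke$, it follows that
\begin{equation}\label{eq:slowest}
\|\phi_k\|^2\le C_P\|u_S\|^2\,.
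\end{equation}
Order the coordinates so that $A_1\ge\dots\ge A_d$, and take $S=\{1,\dots,k\}$. Comparing \eqref{eq:bochner} for $c=\mathbf 1_S$ and for $c\equiv1$, we obtain
\[
\|\phi_k\|^2\le C_P\Big(\|L_Ah\|^2+2M\|\phi\|\,\big(\textstyle\sum_{j>k}\|\phi_j\|^2\big)^{1/2}\Big)\,.
\]
If $\Lambda=\infty$, there is a sequence of pairs $(A,h)$, with a common ordering, along which $\|\phi\|=1$ and $\|L_Ah\|\to0$. The last inequality gives $\|\phi_k\|\to0$ successively for $k=d,d-1,\dots,1$. This is a contradiction.

\textbf{Proof of (ii) and (iii)} ~ Part (ii) is \eqref{eq:bochner} with all $c_j=1$. For (iii), the proof of \eqref{eq:slowest} with $S=\{k\}$ gives $\|u_k\|^2\ge c\|\phi_k\|^2$. By \eqref{eq:commute},
\[
\|L_Ah\|^2\ge\sum_k\|u_k\|^2+\sum_{j\ne k}\ip{U_{jk}\phi_j}{\phi_k}\ge m\|\phi\|^2\,.
\]
This completes the proof. \qed

\section{The spectral gap: proof of Theorem~\ref{th:gap}}

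Let $\|f\|=1$, $\lambda=T^{-2}$ and $\varepsilon=(\log(2d)/a)^{1/4}$. We may assume $\varepsilon\le1$, since otherwise both claims are trivial. The letter $C$ denotes universal constants, and $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$.

\subsection{A momentum-dependent test function}

Every $g$ in the domain of $\cL$ satisfies
\begin{equation}\label{eq:variational}
\ip{f}{P_{a,T}f}\le\|f-\cL g\|_\mu^2+\lambda\|g\|_\mu^2\,.
\end{equation}
Indeed, let $w=(1-T^2\cL^2)^{-1}f$. By \eqref{eq:resolvent}, the left side equals $\|w\|_\mu^2+T^2\|\cL w\|_\mu^2$. It also equals $\ip{f-\cL g}{w}_\mu-\ip{g}{\cL w}_\mu$, and the Cauchy--Schwarz inequality gives \eqref{eq:variational}.

For $t\in\R^d$, put $A_j=e^{t_j}$ and $D_j=\partial/\partial t_j$. Let $h=h(\cdot\,;t)\in\mathcal W^2$ solve
\begin{equation}\label{eq:elliptic}
\lambda h+L_Ah=f\,,
\end{equation}
and define $\phi$, $u_j$ and $h_{jk}$ as in Appendix~\ref{app:Lambda}. Our test function is
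\begin{equation}\label{eq:test}
g(x,p)=-\sum_jp_j\,\phi_j(x;t)\,,\qquad\text{with }t_j=-2\log|p_j|\,,\ \text{ that is, }A_j=p_j^{-2}\,.
\end{equation}
Since $\|L_Ah\|\le1$, \eqref{eq:Lambda} and \eqref{eq:bochner} give, for every $t$,
\begin{equation}\label{eq:apriori}
\|\phi\|^2\le\Lambda\,,\qquad\sum_{j,k}A_jA_k\|h_{jk}\|^2\le2\kappa\,,\qquad\Big\|\sum_jc_ju_j\Big\|^2\le3\kappa\max_jc_j^2\,.
\end{equation}

The resolvent $\mathcal R=(\lambda+L_A)^{-1}:L^2(\pi)\to\mathcal W^2$ is smooth in $t$. The operators $Y_k=A_k\partial_k^*\partial_k\mathcal R$ are uniformly bounded on $L^2(\pi)$ by \eqref{eq:apriori}, and they satisfy $D_k\mathcal R=-\mathcal RY_k$ and $D_kY_j=\delta_{jk}Y_j-Y_jY_k$. Hence each $t$-derivative of $h$ is $\mathcal R$ applied to a function that is bounded in $L^2(\pi)$ uniformly in $t$. It follows that each $t$-derivative of $\phi_j$, of $\sqrt{A_jA_k}\,h_{jk}$ and, by \eqref{eq:force}, of $U_j\phi_j$ is uniformly bounded in $L^2(\pi)$. This justifies the integrations by parts in $t$ below.

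Under $\mu$, the $t_j$ are independent, with density proportional to $e^{-V}$, where
\[
V(t_j)=\frac{t_j}2+e^{-t_j/(2a)}\,,\qquad V'(t_j)=\frac{1-\theta_j}2\,,\qquad V''(t_j)=\frac{\theta_j}{4a}\,.
\]
Let $\Theta=\max_j|1-\theta_j|$ and $\gamma=(\E\Theta^2)^{1/2}$. The Gamma tail bound $\Prob(|\theta_j-1|>\sqrt{2s/a}+s/a)\le2e^{-s}$ \cite[Section~2.4]{blm} and a union bound give
\begin{equation}\label{eq:gamma}
\gamma\le C\varepsilon^2\,.
\end{equation}
If the functions $\beta_k(t)$ have bounded derivatives and $\sum_k|\beta_k(t)|\le B$ for all $t$, then
\begin{equation}\label{eq:ibp}
\E\sum_kD_k\beta_k=\frac12\,\E\sum_k(1-\theta_k)\beta_k\le\frac{\gamma B}2\,.
\end{equation}
The dimension enters the error estimates only through \eqref{eq:gamma}.

\subsection{The key estimate}

The errors made by \eqref{eq:test} will be expressed through four functions of $t$:
\begin{align*}
Q_1&=\sum_{k,j}\frac{A_k}{A_j}\|D_k\phi_j\|^2\,,& Q_2&=\sum_{k,j}\frac{A_k}{A_j}\|\partial_kD_k\phi_j\|^2\,,\\
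Q_3&=\sum_{k,j}\frac{A_k}{A_j}\|U_kD_k\phi_j\|^2\,,& Q_4&=\sum_{k\ne j}A_kA_j\|h_{jk}\|^2\,.
\end{align*}
They need not be small for a given $t$, but they are small on average.

\begin{lemma}\label{lem:key}
The functions $Q_1,\dots,Q_4$ are bounded in $t$. Moreover $\E Q_1\le\gamma\Lambda/4$ and $\E(Q_2+Q_3+Q_4)\le C\kappa\varepsilon$.
\end{lemma}

\begin{proof}
\emph{Step 1: an energy inequality.} Fix $k$. Suppose that a vector field $w$ with components in $\mathcal W^1$ satisfies $w_j=\delta_{jk}b+A_j\partial_j\tilde h$ and $\sum_j\partial_j^*w_j=-\lambda\tilde h$, for some functions $b$ and $\tilde h$. Then
\begin{equation}\label{eq:energy}
\sum_j\frac{A_k}{A_j}\|w_j\|^2=\ip{w_k}{b}-\lambda A_k\|\tilde h\|^2\le\ip{w_k}b\,.
\end{equation}
In particular $\|w_k\|^2\le\ip{w_k}b$, which implies $\|b-w_k\|\le\|b\|$.

Differentiating $\phi=A\nabla h$ and \eqref{eq:elliptic} gives
\begin{equation}\label{eq:Dphi}
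D_k\phi_j=\delta_{jk}\phi_k+A_j\partial_jD_kh\,,\qquad\sum_j\partial_j^*D_k\phi_j=-\lambda D_kh\,.
\end{equation}
So \eqref{eq:energy} applies to $w=D_k\phi$, with $b=\phi_k$ and $\tilde h=D_kh$. Differentiating once more, we find that it also applies to $w=D_k^2\phi+D_k\phi$, with $b=2D_k\phi_k$ and $\tilde h=D_k^2h+D_kh$. Put
\[
r_k=\phi_k-D_k\phi_k=-A_k\partial_kD_kh\,.
\]
In these two applications, $b-w_k$ equals $r_k$ and $D_kr_k$, respectively. Therefore
\begin{equation}\label{eq:r}
\|r_k\|\le\|\phi_k\|\,,\qquad\|D_kr_k\|\le2\|D_k\phi_k\|\,.
\end{equation}
The first application also gives $Q_1\le\frac12\sum_kD_k\|\phi_k\|^2$. Thus $Q_1$ is bounded, and $\E Q_1\le\gamma\Lambda/4$ by \eqref{eq:apriori} and \eqref{eq:ibp}.

\emph{Step 2: the term $Q_2$.} Let $J_k=\sum_j(A_k/A_j)\|\partial_kD_k\phi_j\|^2$ and $z=\nabla^2U\,\phi$. Substituting the first identity of \eqref{eq:Dphi} in one factor of each square gives
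\[
J_k=\ip{\partial_kD_k\phi_k}{\partial_k\phi_k}-\sum_j\ip{\partial_kD_k\phi_j}{\partial_jr_k}\,.
\]
By \eqref{eq:commute} and the second identity of \eqref{eq:Dphi}, the last sum equals
\[
\ip{-\lambda D_kh}{\partial_k^*r_k}-\ip{D_kz_k}{r_k}=\lambda A_k\|\partial_kD_kh\|^2-\ip{D_kz_k}{r_k}\,.
\]
Consequently
\[
Q_2=\sum_kJ_k\le\sum_kD_k\beta_k-\sum_k\ip{z_k}{D_kr_k}\,,\qquad\beta_k=\tfrac12\|\partial_k\phi_k\|^2+\ip{z_k}{r_k}\,.
\]
We have $\|z\|\le M\sqrt\Lambda$. By \eqref{eq:apriori} and \eqref{eq:r}, $\sum_k|\beta_k|\le2\kappa$ and $\sum_k|\ip{z_k}{D_kr_k}|\le2M\sqrt{\Lambda Q_1}$. So $Q_2$ is bounded, and \eqref{eq:ibp} and Step~1 give
\[
\E Q_2\le\kappa\gamma+\kappa\sqrt\gamma\le C\kappa\varepsilon\,.
\]

\emph{Step 3: the terms $Q_3$ and $Q_4$.} By \eqref{eq:force}, $Q_3\le4Q_2+2MQ_1$, which settles $Q_3$. For $Q_4$ we use a Hardy inequality in $t_k$. Let $O_k=\sum_{j\ne k}A_kA_j\|h_{jk}\|^2$. For $j\ne k$, the $j$-th term of $J_k$ is $A_kA_j\|D_kh_{jk}\|^2$. Hence
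\[
D_kO_k=O_k+2\sum_{j\ne k}A_kA_j\ip{h_{jk}}{D_kh_{jk}}\ge O_k-2\sqrt{O_kJ_k}\ge\tfrac12O_k-2J_k\,.
\]
Since $Q_4=\sum_kO_k\le2\kappa$, \eqref{eq:ibp} gives $\E Q_4\le2\kappa\gamma+4\E Q_2\le C\kappa\varepsilon$.
\end{proof}

\subsection{The derivative of the test function along the flow}

\begin{lemma}\label{lem:error}
The function $g$ in \eqref{eq:test} is in the domain of $\cL$. It satisfies $\|g\|_\mu^2=\E\ip{h}{L_Ah}$ and $\|\cL g-L_Ah\|_\mu^2\le C\kappa\varepsilon$.
\end{lemma}

\begin{proof}
The signs $s_j$ of the $p_j$ are independent, uniform, and independent of $(x,t)$. Hence $\|g\|_\mu^2=\E\sum_jp_j^2\|\phi_j\|^2=\E\ip h{L_Ah}$, which is at most $1/\lambda$.

We first compute $\cL g$ off the hyperplanes, where $\partial_{p_l}=-(2/p_l)D_l$ on functions of $t$. Let $y_l=U_l\phi_l$, so that $\partial_l\phi_l=y_l-u_l$. Then
\[
\cL g=\sum_ly_l-\sum_{l,j}\frac{p_j}{p_l}\big(\theta_l\,\partial_l\phi_j+2U_lD_l\phi_j\big)\,.
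\]
Let $D_l^*=-D_l+\frac12(1-\theta_l)$ be the adjoint of $D_l$ under the law of $t$. Separating the terms with $j=l$, we get $\cL g=L_Ah-\cE_1+2\cE_2-\cE_3$, where
\[
\cE_1=\sum_l(1-\theta_l)u_l\,,\qquad\cE_2=\sum_lD_l^*y_l\,,\qquad\cE_3=\sum_{l\ne j}s_ls_j\sqrt{\frac{A_l}{A_j}}\,\big(\theta_l\,\partial_l\phi_j+2U_lD_l\phi_j\big)\,.
\]

By \eqref{eq:apriori}, $\|\cE_1\|_\mu^2\le3\kappa\gamma^2$.

For $\cE_2$ we apply the identity \eqref{eq:commute} in the variables $t$, with potential $\sum_lV(t_l)$:
\[
\|\cE_2\|_\mu^2=\E\sum_{k,l}\ip{D_ky_l}{D_ly_k}+\E\sum_l\frac{\theta_l}{4a}\|y_l\|^2\,.
\]
The multipliers $U_l$ and $U_k$ can be exchanged between the two sides of the inner product. This gives
\[
\ip{D_ky_l}{D_ly_k}=\Big\langle\sqrt{A_k/A_l}\;U_kD_k\phi_l\,,\ \sqrt{A_l/A_k}\;U_lD_l\phi_k\Big\rangle\,,
\]
so the first sum is at most $Q_3$. By \eqref{eq:force} and \eqref{eq:apriori}, $\sum_l\|y_l\|^2\le10\kappa$. Thus $\|\cE_2\|_\mu^2\le\E Q_3+C\kappa/a$.

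For $\cE_3$, the products $s_ls_j$ belonging to distinct unordered pairs are orthonormal. Also $(A_l/A_j)\|\partial_l\phi_j\|^2=A_lA_j\|h_{jl}\|^2$, $\theta_l^2\le2+2\Theta^2$ and $Q_4\le2\kappa$. Therefore
\[
\|\cE_3\|_\mu^2\le2\,\E\big[4(1+\Theta^2)Q_4+8Q_3\big]\le8\,\E Q_4+16\kappa\gamma^2+16\,\E Q_3\,.
\]
By Lemma~\ref{lem:key} and \eqref{eq:gamma}, each of the three squared norms is at most $C\kappa\varepsilon$.

It remains to check \eqref{eq:chain}, that is, to rule out a contribution from the hyperplanes. For $0<\eta\le1$, define $g^\eta$ as in \eqref{eq:test}, but with $A_j=(p_j^2+\eta^2)^{-1}$. The map $p\mapsto g^\eta(\cdot,p)$ is smooth from all of $\R^d$ to $\mathcal W^1$. Multiply $g^\eta$ by a cutoff $\xi\in C_c^\infty(\R^{2d})$ and mollify in $x$. The resulting $C^1$ functions satisfy \eqref{eq:chain}. Because $v$ is integrable, they converge to $\xi g^\eta$ in $L^1(\mu)$ together with their images under $\cL$. So $\xi g^\eta$ satisfies \eqref{eq:chain}. Trajectories are bounded on bounded time intervals, so $g^\eta$ does too.

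Finally, let $\eta\to0$. Since $|p_j|\sqrt{A_j}\le1$, we have $\|g^\eta(\cdot,p)\|\le\sqrt\Lambda\,|p|$, and the terms of $\cL g^\eta$ obey
\[
\|v_lp_j\partial_l\phi_j\|\le\sqrt{2\kappa}\,|v_l|(|p_l|+1)\,,\qquad\|y_l\|\le\sqrt{10\kappa}\,,\qquad\|2p_jp_lA_l\,U_lD_l\phi_j\|\le2\sup_t\sqrt{Q_3}\,.
\]
These bounds do not depend on $\eta$ and are integrable under the law of $p$. By dominated convergence, $g^\eta\to g$ and $\cL g^\eta\to\cL g$ in $L^1(\mu)$. Hence $g$ satisfies \eqref{eq:chain}. As $g,\cL g\in L^2(\mu)$, it lies in the domain of $\cL$.
\end{proof}

\subsection{Comparison with the Gibbs sampler}

By \eqref{eq:elliptic}, $f-\cL g=\lambda h-(\cL g-L_Ah)$. Moreover
\[
\|\lambda h\|_\mu^2+\lambda\|g\|_\mu^2=\lambda\,\E\ip h{\lambda h+L_Ah}=\lambda\,\E\ip hf\,.
\]
So \eqref{eq:variational}, Lemma~\ref{lem:error} and the triangle inequality give
\begin{equation}\label{eq:almost}
\ip f{P_{a,T}f}^{1/2}\le\big(\lambda\,\E\ip hf\big)^{1/2}+C\sqrt{\kappa\varepsilon}\,.
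\end{equation}
Fix $p$, and let $F=\{j:|p_j|>T/\sqrt{a\Lambda}\}$. For $j\notin F$ we have $A_j\ge a\Lambda\lambda$. By the conditional Poincar\'e inequality of Proposition~\ref{prop:Lambda}(i),
\[
\ip hf=\lambda\|h\|^2+\sum_jA_j\|\partial_jh\|^2\ge\lambda\big(\|E_Fh\|^2+a\|h-E_Fh\|^2\big)\,.
\]
On the other hand, the Cauchy--Schwarz inequality gives
\[
\ip hf^2\le\big(\|E_Fh\|^2+a\|h-E_Fh\|^2\big)\big(\|E_Ff\|^2+1/a\big)\,.
\]
Hence $\lambda\ip hf\le\|E_Ff\|^2+1/a$. The mean of $\|E_Ff\|^2$ over $p$ is $\ip f{\cG_{q'}f}$, and $1/a\le C\varepsilon$. So \eqref{eq:almost} implies \eqref{eq:compare}.

Now let $T\ge T_*$ and $s=\sqrt{2\log(ad)/a}$. The Chernoff bound for the Gamma distribution gives
\[
1-q'\le\Prob(\theta_1>e^s)\le e^{-a(e^s-1-s)}\le e^{-as^2/2}=\frac1{ad}\,.
\]
Thus $F$ is nonempty with probability at most $1/a$. If $f$ is centered, then $E_\emptyset f=0$, and so $\ip f{\cG_{q'}f}\le1/a$. Squaring \eqref{eq:compare} gives \eqref{eq:gap}. \qed

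\end{document}
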